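# Shallow quadratic neural networks in free space: the role of the signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which symmetric matrices $A$ shallow networks with decision functions $a\,x^TAx+w^Tx+\theta$ can approximate in $L^p(\mathbb R^n)$, $n\ge2$. For the usual activation functions this is possible exactly when $A$ is definite, or when $n=2$ and $A$ is indefinite. For every other $A$, a fixed number of neurons is asymptotically no better than the zero function on large balls, even if each neuron chooses its own activation function. We find the sharp power weight which restores universality: its critical exponent is $(n-1)/2$ for parabolic and $n-2$ for hyperbolic and ultrahyperbolic neurons. When the matrices vary from neuron to neuron, we show that for $n\geq3$ every nonzero $L^p$ network contains a definite neuron. In the plane the only alternative is a cycle of hyperbolic neurons with shared asymptotes.

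**MSC:** 41A30, 41A63, 16S32, 68T07

**Keywords:** Quadratic neural network; universal approximation; localized approximation; unbounded domain; Weyl algebra

## 1. Introduction

A *shallow quadratic neural network* approximates a function on $\mathbb R^n$ by sums

$$G(x)=\sum_{j=1}^N\alpha_j\,\sigma\big(x^TA_jx+w_j^Tx+\theta_j\big).\tag{1.1}$$

Frischauf, Scherzer and Shi [4] study the case where all $A_j$ are multiples of one matrix $A$, and distinguish *elliptic*, *hyperbolic*, *ultrahyperbolic* and *parabolic* decision functions. On the unit cube all four types are universal. In free space they treat circular neurons, which can be integrable and hence serve as scaling functions. Their later paper [5] likewise attributes the advantage of quadratic neurons to compact level sets. The other three types have unbounded level sets. We ask:

> For which signatures of $A$ can finitely many neurons cancel each other at infinity?

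The two extreme cases are understood. Radial networks are dense in $L^p(\mathbb R^n)$ [12]. For affine neurons, Chui, Li and Mhaskar proved that one hidden Heaviside layer cannot provide localized approximation [1], and later obtained limitations for general activation functions [2]. Nonzero shallow affine networks neither lie in $L^p(\mathbb R^n)$ [15] nor vanish at infinity [14], although they are universal for integrable weights [6, 11]. The standard argument uses the translation invariance of affine neurons (see [13]), which a nondegenerate quadratic neuron lacks.

Cancellation does occur for some neurons with unbounded level sets. Lenze [8, 9] built localized kernels from alternating sums of sigma-pi units $\sigma(\prod_k(x_k-b_k))$. For $n=2$ these are hyperbolic quadratic neurons. We show that this is the only exceptional signature.

The main results are the following.

* Unless $A$ is definite, or $n=2$ and $\det A<0$, the error of best $N$-neuron approximation of any $f\in L^p(\mathbb R^n)$ on the ball of radius $R$ tends to $\|f\|_p$ as $R\to\infty$. The weights and activation functions may depend on $R$ (Theorem 3.5).
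* With arbitrary matrices $A_j$ and $n\ge3$, no nonzero network without a definite neuron lies in $L^p$ (Theorem 4.4). For $n=2$ we give an exact criterion (Theorem 4.5).
* For every $A$ we determine all power weights for which the networks are universal (Theorem 5.2).

Differential equations satisfied by networks have been used before to limit their expressivity; see for instance [3]. We need equations which survive when neurons collide and their coefficients blow up at an uncontrolled rate. We obtain them from the Artin–Rees lemma, which is recalled in Appendix A.

## 2. Localizing decision functions

**Notation 2.1.** Throughout, $n\ge2$, $1\le p<\infty$, $A$ is real symmetric and $Q(x)=x^TAx$. *Definite* means positive or negative definite, and *indefinite* means that eigenvalues of both signs occur. As in [4],
$$\mathcal D(A)=\{x\mapsto aQ(x)+w^Tx+\theta:\ a,\theta\in\mathbb R,\ w\in\mathbb R^n\}.$$
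We write $B_R=\{|x|<R\}$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\Delta_hG=G(\cdot+h)-G$. For $\beta\ge0$ let $L^p_\beta=L^p(\mathbb R^n,\langle x\rangle^{-\beta}dx)$. This space is preserved by invertible affine changes of variables. Identities between functions are understood almost everywhere.

**Definition 2.2 (Networks).** A *profile* is a locally bounded Borel function on $\mathbb R$. A *network* is a finite sum $\sum_jg_j\circ q_j$, with profiles $g_j$ and polynomials $q_j$ of degree at most two. We may assume that the $q_j$ are nonconstant. By merging terms we can make a network *reduced*, which means that $q_j\notin\operatorname{span}(1,q_i)$ for $i\ne j$.

The set of networks with at most $N$ terms and all $q_j\in\mathcal D(A)$ is $\mathcal G_N(A)$. Its subset of sums $\sum_{j\le N}\alpha_j\sigma\circ q_j$, $q_j\in\mathcal D(A)$, is $\mathcal G_N^\sigma(A)$. We put $\mathcal G^\sigma(A)=\bigcup_N\mathcal G^\sigma_N(A)$.

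**Definition 2.3 (Admissible activation function).** A profile $\sigma$ is *admissible* if some combination $\rho(t)=\sum_{i=1}^\kappa\alpha_i\sigma(a_it+\theta_i)$ is right-continuous, has bounded variation, and satisfies
$$\rho(-\infty)=0,\qquad\rho(+\infty)=1,\qquad\int|t|^{n+1}|d\rho|(t)<\infty.$$
In particular,
$$|\rho(t)-1_{[0,\infty)}(t)|\le C\langle t\rangle^{-n-1}.\tag{2.1}$$

The Heaviside, logistic, tanh, ReLU$^k$, softplus and GELU functions are admissible.

**Definition 2.4 (Localizing matrix).** $A$ is *localizing* if it is definite, or if $n=2$ and $\det A<0$.

The following proposition is essentially known. The first kernel is that of [4], and the second is Lenze's [8, 9]. We include the estimate which gives convergence in $L^p(\mathbb R^n)$.

**Proposition 2.5.** *Let $A$ be localizing and $\sigma$ admissible. There are an ellipsoid or parallelogram $E$ and networks $K_\lambda\in\mathcal G^\sigma_{4\kappa}(A)$ with $K_\lambda\to1_E$ in $L^p(\mathbb R^n)$ as $\lambda\to\infty$. Consequently $\mathcal G^\sigma(A)\cap L^p$ is dense in $L^p(\mathbb R^n)$.*

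*Proof.* If $A$ is definite, we may assume it positive. Take $K_\lambda=\rho(\lambda(1-Q))$, and use (2.1) and dominated convergence.

Otherwise choose coordinates with $Q=x_1x_2$, and put
$$K_\lambda(x)=\frac12\sum_{i,j\in\{0,1\}}(-1)^{i+j}\rho\big(\lambda(x_1-i)(x_2-j)\big).$$
Since $\rho(\lambda st)\to(1+\operatorname{sgn}s\operatorname{sgn}t)/2$ for $st\ne0$, these functions converge boundedly almost everywhere to $1_{(0,1)^2}$.

Let $C_\rho=\int|t|\,|d\rho|$. By Fubini's theorem, $\int|\rho(t)-\rho(\mu t)|\,dt\le C_\rho|1-1/\mu|$ for $\mu>0$. Pairing the terms $i=0,1$ and taking $\mu=(x_1-1)/x_1$ gives
$$\int_{|x_1|\ge2}|K_\lambda|\,dx\le\frac{C_\rho}{\lambda}\int_{|x_1|\ge2}\frac{dx_1}{|x_1|\,|x_1-1|}\longrightarrow0.$$
The region $|x_2|\ge2$ is symmetric. This proves convergence in $L^1$, and by boundedness in $L^p$.

Finally, $\mathcal D(A)$ is invariant under translations and dilations. The indicators of the translates and dilates of $E$ span a dense subspace of $L^p$, by Vitali's covering theorem. $\square$

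## 3. Approximation with a fixed number of neurons

We first work in the plane, with coordinates $(z,v)$. Let $\mathcal W_0$ be the Weyl algebra of differential operators with polynomial coefficients. Let $\mathcal W=\mathcal W_0[\epsilon_1,\dots,\epsilon_s]$, with central parameters $\epsilon_i$, and let $\mathfrak m$ be the ideal generated by the $\epsilon_i$.

Fix a family of real polynomials $q_j(z,v,\epsilon)$, $j=1,\dots,N$. Put
$$Y_j=(\partial_vq_j)\,\partial_z-(\partial_zq_j)\,\partial_v\in\mathcal W,\qquad Y_j^0=Y_j|_{\epsilon=0}.$$
A distribution $F$ on an open set is a *limit of the family* if there are $\epsilon^\nu\to0$ and profiles $g_{j\nu}$ such that
$$G_\nu=\sum_jg_{j\nu}\circ q_j(\cdot,\epsilon^\nu)\longrightarrow F$$
there in the sense of distributions. No bound on the individual terms is assumed. With the integer $c$ of Lemma A.1, define the left ideals
$$I_j=\mathcal WY_j+\mathfrak m^c.$$

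**Lemma 3.1.** *If $L\in\mathcal W_0$ belongs to every $I_j$, then $LF=0$ for every limit $F$ of the family.*

*Proof.* By Lemma A.1, $L=L'+\sum_i\epsilon_iL_i$ with $L'\in\bigcap_j\mathcal WY_j$ and $L_i\in\mathcal W$. For fixed $\epsilon$, the field $Y_j$ annihilates $g\circ q_j$ for smooth $g$. This property persists under bounded pointwise limits, so it holds for all profiles. Hence
$$LG_\nu=\sum_i\epsilon_i^\nu\,L_i(\epsilon^\nu)G_\nu.$$
The left side tends to $LF$. The right side tends to zero, because $L_i(\epsilon^\nu)G_\nu\to L_i(0)F$. $\square$

**Lemma 3.2.** *Let $D\in\mathcal W_0Y_j^0$ have the form $b(z)\partial_v$ or $\partial_z-b(z)\partial_v$, with $b$ a polynomial. For every $L\in\mathcal W$ we have $D^mL\in I_j$ for all large $m$.*

*Proof.* A power of the derivation $\operatorname{ad}_D=[D,\cdot\,]$ annihilates each of $z,v,\partial_z,\partial_v,\epsilon_i$. By the Leibniz rule, some power annihilates $L$. So for large $m$,
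$$D^mL=\sum_k\binom mk(\operatorname{ad}_D^kL)\,D^{m-k}\in\mathcal WD\subset\mathcal WY_j+\mathfrak m.$$
Write $D^mL=L'Y_j+\sum_i\epsilon_iL_i$ and repeat the argument with each $L_i$. After $c$ rounds the remainder lies in $\mathfrak m^c$. $\square$

The next lemma separates different families of parabolas. Let $\mathcal A\subset\mathcal W_0$ be the subalgebra generated by $z,\partial_z,\partial_v$.

**Lemma 3.3.** *Let $\gamma_i(z)$ be finitely many distinct polynomials vanishing at $0$, and let $M\ge1$. Put $X_i=\partial_z-\gamma_i'\partial_v$ and $J=\bigcap_i\mathcal AX_i^M$. There are a polynomial $\pi\neq0$ and operators $L_{ik}\in\mathcal A$, $0\le k<M$, such that*
$$X_iL_{ik}\in J\qquad\text{and}\qquad\pi(\partial_v)-\sum_{i,k}z^kL_{ik}\in J.\tag{3.1}$$

*Proof.* For an empty family, $J=\mathcal A$ and we take $\pi=1$. Otherwise write $\xi$ for the central element $\partial_v$. Let $\mathbb K=\mathbb R(\xi)$, and consider the modules $\mathcal V_i=\mathbb K[z]e^{\xi\gamma_i}$ over $\mathcal A_{\mathbb K}=\mathbb K\otimes_{\mathbb R[\xi]}\mathcal A$.

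On $\mathcal V_i$, the operator $X_i$ differentiates the polynomial factor. Hence $\mathcal V_i$ is simple. Its endomorphisms preserve $\ker X_i=\mathbb Ke^{\xi\gamma_i}$, so they are scalars. On $\mathcal V_{i'}$ with $i'\ne i$, the operator $X_i$ acts by $P\mapsto P'+\xi(\gamma_{i'}'-\gamma_i')P$, which is injective. So the modules are pairwise non-isomorphic.

In this situation Jacobson's density theorem [7, Ch. XVII, §3] states that any given $\mathbb K$-linear maps $\mathcal V_i\to\mathcal V_i$ are realized, on any finite set of vectors, by one element of $\mathcal A_{\mathbb K}$. We apply it to
$$\mathcal B=\{z^ke^{\xi\gamma_i}:\ 0\le k<M,\text{ all }i\}$$
and multiply by a common denominator $\pi(\xi)$. This gives $L_{ik}\in\mathcal A$ which maps $z^ke^{\xi\gamma_i}$ to $\pi(\xi)e^{\xi\gamma_i}$ and the other elements of $\mathcal B$ to zero.

The operators in (3.1) then annihilate $\mathcal B$. Any $L\in\mathcal A$ with this property lies in $J$. Indeed, write $L=\sum_la_l(z,\xi)X_i^l$ and apply it successively to $z^ke^{\xi\gamma_i}$, $k=0,\dots,M-1$. This gives $a_0=\dots=a_{M-1}=0$. $\square$

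**Lemma 3.4.** *Let $G_\nu$ be networks with $N$ terms and decision functions in $\operatorname{span}(1,z,z^2,v)$. Suppose that $G_\nu\to F$ in the sense of distributions on $\mathbb R^2$, where $F\in L^p$ if $p>1$ and $F$ is a finite measure if $p=1$. Then $F$ is supported on finitely many lines $z=\mathrm{const}$.*

*Proof.* We shall use the following fact twice.

$(*)$ If $P\ne0$ is a polynomial and $P(\partial_v)F=0$ on a strip $I\times\mathbb R$, then $F=0$ on that strip.

Indeed, testing in $z$ gives an exponential polynomial in $v$ which lies in $L^p(\mathbb R)$, and is therefore zero.

* **Equations for $F$.** Remove the constant terms of the decision functions, normalize their coefficient vectors, and pass to a subsequence. After a further rescaling, the $j$-th decision function converges either to $v+\gamma(z)$ with $\gamma(0)=0$, or to a nonconstant polynomial $\eta_j(z)$. In the second case we call $j$ *steep*. With the deviations of the coefficients from their limits as parameters $\epsilon$, the distribution $F$ is a limit of a family.

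  Let $\gamma_i$ be the distinct polynomials arising in the first case, and let $b=\prod_{j\text{ steep}}\eta_j'$. Then $Y_j^0$ equals $X_i$ or $-\eta_j'\partial_v$, respectively. By Lemma 3.2 there is an $m$ with $b^m\partial_v^m\in I_j$ for all steep $j$. By the same lemma there is an $M$ such that $X_i^Mb^m\partial_v^m$ and $X_i^M\partial_v^m$ lie in $I_j$ whenever $Y_j^0=X_i$.

  Let $J$ be as in Lemma 3.3, and let $L\in J$ have order $l$. The Leibniz rule gives $b^{m+l}L\in\mathcal W_0b^m$. Hence both $Lb^m\partial_v^m$ and $b^{m+l}L\partial_v^m$ lie in every $I_j$. Choose a half-plane $U=\{z>z_*\}$ on which $b\ne0$. Lemma 3.1 yields
  $$J\,(b^m\partial_v^mF)=0\ \text{ on }\mathbb R^2,\qquad J\,(\partial_v^mF)=0\ \text{ on }U.\tag{3.2}$$

* **$F$ vanishes on $U$.** Let $\Psi=\partial_v^mF*\phi$, where $\phi\in C_c^\infty(\mathbb R)$ and the convolution is in $v$. Then $J\Psi=0$ on $U$. By (3.1), we have $L_{ik}\Psi=h_{ik}(v+\gamma_i(z))$ on $U$ for distributions $h_{ik}$, and
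  $$\pi(\partial_v)\Psi=\sum_{i,k}z^kh_{ik}(v+\gamma_i(z))\quad\text{on }U.\tag{3.3}$$

  To identify $h_{ik}$, use the coordinates $(z,t)$ with $t=v+\gamma_i(z)$. In these coordinates $L_{ik}$ is a polynomial in $z,\partial_z,\partial_t$. Test $L_{ik}\Psi$ in $z$ against a function in $C_c^\infty(z_*,\infty)$ of integral one, and integrate by parts. This writes $h_{ik}$ as a finite sum of convolutions of test functions with terms $\int\chi(z)F(z,t-\gamma_i(z))\,dz$, $\chi\in C_c^\infty$. These terms are $L^p$ functions or finite measures. So $h_{ik}$ is smooth and belongs to $L^p(\mathbb R)$.

  The left side of (3.3) is an $L^p$ function or a finite measure, so the smooth right side belongs to $L^p(U)$. Suppose that some $h_{ik}\ne0$, and take $k$ maximal. Since $|\gamma_i(z)-\gamma_{i'}(z)|\to\infty$ for $i\ne i'$,
  $$z^{-kp}\,\|\pi(\partial_v)\Psi(z,\cdot)\|_p^p\longrightarrow\sum_i\|h_{ik}\|_p^p>0\qquad(z\to\infty).$$
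  This contradicts integrability in $z$. Thus $\pi(\partial_v)\Psi=0$ on $U$ for every $\phi$, and $(*)$ gives $F=0$ on $U$.

* **Crossing the zeros of $b$.** Now let $\Psi=b^m\partial_v^mF$. By (3.1) and (3.2), $L_{ik}\Psi$ depends only on $v+\gamma_i(z)$ in the whole plane. It vanishes on $U$, and hence everywhere. So $b^m\pi(\partial_v)\partial_v^mF=0$ by (3.1). By $(*)$, $F$ vanishes wherever $b(z)\neq0$. $\square$

Slicing $\mathbb R^n$ into planes on which $Q$ is degenerate now gives a strong converse of Proposition 2.5.

**Theorem 3.5 (No localized approximation).** *Suppose that $A$ is not localizing. Then for every $N\in\mathbb N$ and every $f\in L^p(\mathbb R^n)$,*
$$\lim_{R\to\infty}\ \inf_{G\in\mathcal G_N(A)}\|f-G\|_{L^p(B_R)}=\|f\|_{L^p(\mathbb R^n)}.$$
*In particular, $\mathcal G_N(A)\cap L^p(\mathbb R^n)=\{0\}$.*

*Proof.* For $f\in L^p(\mathbb R^2)$, let $\mathcal E_R(f)$ be the distance in $L^p(B_R)$ from $f$ to the $N$-term networks of Lemma 3.4. It increases to a limit $\mathcal E_\infty(f)\le\|f\|_p$. Choose such networks $G_\nu$ with $\|f-G_\nu\|_{L^p(B_\nu)}\to\mathcal E_\infty(f)$.

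A subsequence of $1_{B_\nu}G_\nu$ converges to some $F$, weakly in $L^p$ if $p>1$ and weak-$*$ as measures if $p=1$. Lower semicontinuity gives $\|f-F\|\le\mathcal E_\infty(f)$. By Lemma 3.4, $F=0$ if $p>1$, and $F$ is singular if $p=1$. In both cases $\|f-F\|\ge\|f\|_p$. Thus $\mathcal E_\infty(f)=\|f\|_p$.

Now consider $A$. There are orthonormal vectors $e,e'$ with $e^TAe=e'^TAe=0$. For $n=2$, take $e\in\ker A$. For $n\geq3$, take $Q(e)=0$ and $e'$ orthogonal to both $e$ and $Ae$. On each plane $\{y+ze'+ve\}$, where $y\perp e,e'$, the elements of $\mathcal D(A)$ belong to $\operatorname{span}(1,z,z^2,v)$. With $f_y$ the restriction of $f$ to this plane,
$$\inf_{G\in\mathcal G_N(A)}\|f-G\|^p_{L^p(B_{2R})}\ \ge\ \int_{|y|<R}\mathcal E_R(f_y)^p\,dy.$$
The integrand is measurable because $\mathcal E_R$ is Lipschitz. By monotone convergence the right side tends to $\|f\|_p^p$. The choice $G=0$ gives the opposite inequality. $\square$

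Rescaling gives a statement on the unit cube, related to the detection of a small subpopulation in [4, 5].

**Corollary 3.6 (Small clusters).** *Let $A$ be non-localizing, let $E$ be a bounded set of positive measure, and put $E_\delta=x_0+\delta E$ with $x_0\in(0,1)^n$. For every $N$,*
$$\lim_{\delta\to0}\ \inf_{G\in\mathcal G_N(A)}\frac{\|1_{E_\delta}-G\|_{L^p([0,1]^n)}}{\|1_{E_\delta}\|_p}=1.$$

For localizing $A$, the set $E$ of Proposition 2.5 and $N=4$, this infimum is zero for all $\delta$. The corollary concerns the network output itself; thresholding the output amounts to a further layer.

## 4. Integrable networks with varying matrices

We now allow different matrices in (1.1), so that a common degenerate plane need not exist. Instead we follow the level sets of one neuron to infinity.

Call $P(u,t)\in\mathbb R[u,t/u]$ *escaping* if $P=au^k+(\text{lower powers of }u)$, where $k\ge1$ and $a\ne0$ does not depend on $t$.

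**Lemma 4.1.** *Let $H(u,t)=g(t)+\sum_jg_j(P_j(u,t))$, with profiles $g,g_j$ and escaping $P_j$. Suppose that for every $S>0$,*
$$\int_{-S}^S\int_T^{2T}|H(u,t)|^p\,\frac{du}u\,dt\longrightarrow0\qquad(T\to\infty).$$
*Then $g$ is a polynomial.*

*Proof.* Substitute $u=z/\epsilon$ and $t=zv$, so that $t/u=\epsilon v$ and $du\,dt/u=dz\,dv$. Then $H(z/\epsilon,zv)\to0$ locally in $L^p$ on $(1,2)\times\mathbb R$ as $\epsilon\downarrow0$.

Let $a_ju^{k_j}$ be the leading term of $P_j$. Then $q_j=\epsilon^{k_j}P_j(z/\epsilon,zv)$ is a polynomial in $(z,v,\epsilon)$ which equals $a_jz^{k_j}$ at $\epsilon=0$. The function $-g(zv)$ is a limit of this family on the strip. Lemmas 3.1 and 3.2, with $D=z^{\max k_j}\partial_v$, give $\partial_v^m[g(zv)]=0$ there for some $m$. Hence $g^{(m)}=0$. $\square$

**Lemma 4.2.** *Let $G=g\circ q+\sum_jg_j\circ q_j\in L^p_\beta$ be a reduced network, and put $\mathcal D_q=\operatorname{span}(q,1,x_1,\dots,x_n)$. Then $g$ is a polynomial if one of the following holds, in suitable affine coordinates and up to an additive constant in $q$. Here $Q'$ denotes a nonzero quadratic form.*

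*(a) $q=x_1x_2+Q'(y)+\ell(y)$ with $y\in\mathbb R^{n-2}$ and $\ell$ linear, $\beta\le n-2$, and either $\ell=0$ or all $q_j\in\mathcal D_q$.*

*(b) $q=x_n-Q'(x')$ with $x'=(x_1,\dots,x_r)$ and $1\le r<n$, $\beta\le n-1-r/2$, and either $r=n-1$ or all $q_j\in\mathcal D_q$.*

*Proof.* In each case we give an injective map $\Phi(u,t,\eta)$, defined for $u\ge1$, $t\in\mathbb R$, $\eta\in\mathbb R^{n-2}$, such that
$$q\circ\Phi=t,\qquad\langle\Phi\rangle^{-\beta}|\det D\Phi|\gtrsim 1/u\quad\text{for bounded }(t,\eta).\tag{4.1}$$
By Fubini's theorem, $G\circ\Phi(\cdot,\cdot,\eta)$ then satisfies the integral condition of Lemma 4.1 for almost every $\eta$. It remains to check that every $q_j\circ\Phi$ is escaping for almost every $\eta$.

* **Case (a).** Put
  $$\Phi=\big(u,\ t/u-uQ'(\eta)-\ell(\eta),\ u\eta\big).$$
  Then $|\det D\Phi|=u^{n-3}$ and $|\Phi|=O(u)$, which gives (4.1). In $q_j\circ\Phi$ the terms involving $t$ have degree at most zero in $u$. So the coefficients of $u$ and $u^2$ are polynomials in $\eta$ alone. We must show that they do not both vanish identically.

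  If $q_j=aq+w_1x_1+w_2x_2+w'\cdot y+\theta$, the coefficient of $u$ is $w_1-w_2Q'(\eta)+w'\cdot\eta$. It is a nonzero polynomial because the network is reduced.

  If $\ell=0$ and both coefficients vanish identically, then $q_j-q_j(0)$ vanishes on $\{q=0,\ x_1>0\}$. Division with respect to $x_2$ shows that $q$ divides $x_1^2(q_j-q_j(0))$. Since $Q'\neq0$, the polynomial $q$ is coprime to $x_1$. So $q_j\in\operatorname{span}(1,q)$, a contradiction.

* **Case (b).** Write $x=(x',x'',x_n)$, $\eta=(\zeta,\eta'')\in\mathbb R^{r-1}\times\mathbb R^{n-r-1}$ and $\omega=(1,\zeta)$. Put
  $$\Phi=\big(u\omega,\ u^2\eta'',\ t+u^2Q'(\omega)\big).$$
  Then $|\det D\Phi|=u^{2n-r-3}$ and $|\Phi|=O(u^2)$, which gives (4.1).

  If $q_j=aq+w'\cdot x'+w''\cdot x''+w_nx_n+\theta$, the coefficients of $u^2$ and $u$ are $w''\cdot\eta''+w_nQ'(\omega)$ and $w'\cdot\omega$. They do not both vanish identically, because the network is reduced.

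  If $r=n-1$, write $q_j=\alpha x_n^2+x_n\ell_j(x')+aq+P(x')$ with $\ell_j$ linear. For almost every $\eta$, the leading term of $q_j\circ\Phi$ is $\alpha Q'(\omega)^2u^4$ if $\alpha\ne0$. It is $Q'(\omega)\ell_j(\omega)u^3$ if $\alpha=0$ and $\ell_j\ne0$. In the remaining case $P$ is nonconstant, and the leading term is that of $P(u\omega)$. $\square$

The next lemma is the classical difference argument for ridge functions (compare [13, 14, 15]), with a weight.

**Lemma 4.3.** *Let $\beta\le n-1$. If $G\in L^p_\beta$ is a polynomial plus a network with affine decision functions, then $G=0$.*

*Proof.* A polynomial is itself such a network. So $G=\sum_{j=0}^kg_j(w_j\cdot x)$ with pairwise independent $w_j\neq0$. Given $s$, choose $h_j$ with $w_j\cdot h_j=0$ and $w_0\cdot h_j=s$, for $j\geq1$. Then
$$(\Delta_s^kg_0)(w_0\cdot x)=\Delta_{h_1}\cdots\Delta_{h_k}G\in L^p_\beta.$$
The weight has infinite integral over every hyperplane, so $\Delta_s^kg_0=0$. Dividing by $s^k$ and letting $s\to0$ shows that $g_0$ is a polynomial. The same holds for every $g_j$. So $G$ is a polynomial in $L^p_\beta$, and hence zero. $\square$

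**Theorem 4.4 (Definite neurons are necessary).** *Let $n\ge3$. If a network $G=\sum_jg_j\circ q_j$ belongs to $L^p(\mathbb R^n)$ and no $q_j$ has a definite matrix, then $G=0$.*

*Proof.* Call $q_j$ *cylindrical* if it is constant along the direction of some vector $h_j\ne0$. Apply $\Delta_{h_j}$ to $G$ for each cylindrical $q_j$. These operators are injective on $L^p$, and the resulting network involves only translates of the non-cylindrical $q_j$. So we may assume that $G$ is reduced and has no cylindrical term.

If the matrix of $q_j$ is nonsingular, it is indefinite. Then $q_j$ has the form in Lemma 4.2(a) with $\ell=0$. If the matrix is singular, the linear part of $q_j$ is injective on its kernel. The kernel is therefore a line, and $q_j$ has the form in Lemma 4.2(b) with $r=n-1$. So every $g_j$ is a polynomial. Then $G$ is a polynomial in $L^p$, and hence zero. $\square$

In the plane, a decision function with indefinite matrix can be written $\ell\ell'+\theta$ with $\ell,\ell'$ affine. Its *asymptotes* are the crossing lines $\ell=0$ and $\ell'=0$. The *asymptote graph* of $q_1,\dots,q_N$ is the simple graph whose vertices are all these lines, and in which the two asymptotes of each indefinite $q_j$ are joined by an edge.

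**Theorem 4.5 (The plane).** *Let $q_1,\dots,q_N$ be nonconstant polynomials of degree at most two on $\mathbb R^2$, none with a definite matrix. There are continuous profiles with $0\ne\sum_jg_j\circ q_j\in L^p(\mathbb R^2)$ if and only if the asymptote graph contains a cycle.*

*Proof.* We may assume that the network is reduced. Then each edge corresponds to exactly one term.

* **Necessity.** Let $G=\sum_jg_j\circ q_j\in L^p$, and suppose that the graph is a forest. Choose coordinates in which a given vertex is the line $x_2=0$. Put $\Phi=(u,t/u)$, so that $dx=du\,dt/u$.

  If $q_j$ is nonconstant on this line, then $q_j\circ\Phi$ is escaping. Otherwise $q_j=\theta_j+x_2(a_jx_1+b_jx_2+c_j)$, where $a_j\ne0$ exactly for the edges at this vertex. For these terms, $g_j(q_j\circ\Phi)\to g_j(\theta_j+a_jt)$ as $u\to\infty$, locally uniformly in $t$. By Lemma 4.1, the sum of $g_j(\theta_j+a_jt)$ over the edges at the vertex is a polynomial.

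  So the edges with non-polynomial profile form a forest without leaves, which is empty. A non-cylindrical term with singular matrix has a polynomial profile by Lemma 4.2(b). The remaining terms are ridge functions, and Lemma 4.3 gives $G=0$.

* **Sufficiency.** Let the distinct lines $\ell_i=0$, $i\in\mathbb Z/k$, form a cycle. Put $g(t)=t(1-t^2)_+$ and
  $$\tilde q_i=\frac{\ell_i\ell_{i+1}}{\det(\nabla\ell_i,\nabla\ell_{i+1})},\qquad G=\sum_ig\circ\tilde q_i.$$
  Outside a large disc, $G$ is supported in the disjoint sets $\Sigma_i=\{|\ell_i|\le C/|x|\}$. On $\Sigma_i$ only the terms $i-1$ and $i$ can be nonzero.

  We have $\tilde q_{i-1}+\tilde q_i=\ell_i\tilde\ell_i$, where $\tilde\ell_i$ is affine and $\det(\nabla\ell_i,\nabla\tilde\ell_i)=-1+1=0$. So $\tilde\ell_i$ is bounded on $\Sigma_i$. Since $g$ is odd and Lipschitz, $|G|\le C'/|x|$ there. Hence $G\in L^1\cap L^\infty$. Finally $G\ne0$, because it fails to be differentiable at all but finitely many points of the hyperbola $\tilde q_1=1$. $\square$

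**Remark 1.** Without definite neurons, the smallest nonzero planar $L^p$ network with continuous profiles therefore has three terms. For a fixed indefinite $A$ the graph is bipartite, and the minimum is four.

**Remark 2.** By Theorem 4.4, for $n\geq3$ no finite network without definite neurons can replace the integrable scaling function of [4]. This is particular to degree two. The identity
$$\big|x_1(|x|^2-1)\big|-2\big|x_1|x|^2\big|+\big|x_1(|x|^2+1)\big|=2|x_1|(1-|x|^2)_+$$
localizes in every dimension, using cubics all of whose level sets are unbounded.

## 5. Universal approximation theorem with weights

We now measure how far each signature is from being universal in free space.

**Definition 5.1 (Critical exponent).** For non-localizing $A$ of rank $r$, let
$$d(A)=\begin{cases}n-2,&A\text{ indefinite},\\ n-1-r/2,&A\text{ semidefinite}.\end{cases}$$

**Theorem 5.2 (Weighted universal approximation).** *Let $\sigma$ be admissible and $\beta\ge0$. Then $\mathcal G^\sigma(A)\cap L^p_\beta$ is dense in $L^p_\beta$ if and only if $A$ is localizing or $\beta>d(A)$. In the remaining cases density fails even with arbitrary profiles.*

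*Proof.* For localizing $A$, use Proposition 2.5 and the dense continuous embedding $L^p\subset L^p_\beta$. Now let $A$ be non-localizing.

* **Failure for $\beta\le d(A)$.** Let $G\in\mathcal G_N(A)\cap L^p_\beta$ be reduced. If $A$ is nonsingular, it is indefinite and $n\ge3$. By Lemma 4.2(a) all non-affine terms have polynomial profiles, and Lemma 4.3 gives $G=0$.

  If $A$ is singular, fix $0\ne e\in\ker A$. Consider a term with $q=aQ+w^Tx+\theta$, where $aQ\ne0$ and $w^Te\ne0$. Taking $w^Tx+\theta$ as the last coordinate puts $q$ in the form of Lemma 4.2(b). That case applies when $A$ is semidefinite or $r=2$, since then $d(A)=n-1-r/2$. When $A$ is indefinite and $r\ge3$, Lemma 4.2(a) applies instead. So all such terms have polynomial profiles.

  Every other term has an affine decision function or is constant along $e$. Lemma 4.3 therefore gives $\Delta_{se}G=0$ for all $s$. This condition defines a proper closed subspace of $L^p_\beta$.

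* **Single neurons for $\beta>d(A)$.** Choose coordinates $x=(x',x'')\in\mathbb R^r\times\mathbb R^{n-r}$ in which $Q=Q(x')$ is nondegenerate. For $w\ne0$ put $q_w=Q(x')+w\cdot x''$. If $r=n$, omit $w$ and $x''$ throughout. For $R,S\ge1$, and locally uniformly in $w$,
  $$\big|\{x\in B_R:\ |q_w(x)|\le S\}\big|\le CS^nR^{d(A)}\log(2R).\tag{5.1}$$

  Indeed, if $A$ is semidefinite, then $|x'|\le C(R+S)^{1/2}$ on this set. For each $x'$, the variable $x''$ is confined to a set of measure $CSR^{n-r-1}$. If $A$ is indefinite, then after a linear change of variables $q_w$ is $x_1x_2$ plus a function of the other variables. For fixed values of those variables, the relevant area is at most $\int_{|x_1|\le CR}\min(CR,2S/|x_1|)\,dx_1\le C'S\log(2R)$.

  Let $\mu_w$ be the image of $\langle x\rangle^{-\beta}dx$ under $q_w$. It is absolutely continuous, and summing (5.1) over dyadic $R$ gives $\mu_w([-S,S])\le CS^n$. By (2.1) and dominated convergence,
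  $$\rho(\lambda(t-t_0))-\rho(\lambda(t-t_1))\longrightarrow1_{(t_0,t_1)}(t)\quad\text{in }L^p(\mu_w)\qquad(t_0<t_1).$$
  Let $V$ be the closed complex span of $\mathcal G^\sigma(A)\cap L^p_\beta$. Since step functions are dense in $L^p(\mu_w)$, the space $V$ contains $\phi\circ q_w$ for every Schwartz function $\phi$. The norms of these functions are locally bounded in $w$.

* **Density for $\beta>d(A)$.** Let $f$ represent a functional $G\mapsto\int fG$ on $L^p_\beta$ which vanishes on $V$. Then $\langle x\rangle^{\beta/p}f\in L^{p'}$. For $a\in C_c^\infty(0,\infty)$ and $\chi\in C_c^\infty(\mathbb R^{n-r}\setminus\{0\})$, put
  $$\phi(t)=\int a(\tau)e^{i\tau t}\,d\tau,\qquad K=\int\chi(w)\,\phi\circ q_w\,dw.$$
  The space $V$ is translation invariant, and translation by $y$ has norm $O(\langle y\rangle^{\beta/p})$ on $L^p_\beta$. By Fubini's theorem, $\int f\,(K*\psi)=0$ for every Schwartz function $\psi$.

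  Let $Q^*$ be the quadratic form on $\mathbb R^r$ with the inverse matrix. The Fresnel formula gives, with a constant $C\ne0$,
  $$\widehat K(\xi)=C\int a(\tau)\,\tau^{r/2-n}\,e^{-iQ^*(\xi')/(4\tau)}\,\chi(\xi''/\tau)\,d\tau.$$
  This function is smooth. It is nonzero at a prescribed $\xi$ with $\xi''\ne0$ if $\chi(\xi'')=1$ and $a\geq0$ is concentrated near $\tau=1$. Dividing by $\widehat K$ locally, we find that $\widehat f$ is supported in $\{\xi''=0\}$. If $r=n$, the argument applies to every $\xi$, and $f=0$.

  If $r<n$, then for each $\chi_1\in C_c^\infty(\mathbb R^r)$ the function $f_1(x'')=\int f(x',x'')\chi_1(x')\,dx'$ is a polynomial. It satisfies $\langle x''\rangle^{\beta/p}f_1\in L^{p'}$ with $\beta>0$, so it vanishes. Again $f=0$. By the Hahn–Banach theorem, $V$ is the whole space. $\square$

For the types of decision functions in [4], the theorem reads as follows.

| Decision functions | Universal in $L^p_\beta$ exactly for |
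|---|---|
| elliptic (definite), or hyperbolic with $n=2$ | $\beta\ge0$ |
| parabolic | $\beta>(n-1)/2$ |
| hyperbolic or ultrahyperbolic, $n\ge3$ | $\beta>n-2$ |
| affine | $\beta>n-1$ |

## 6. Conclusion

The signature of $A$ has no effect on universality on the cube, but it decides universality in free space. Elliptic neurons and planar hyperbolic neurons localize with a bounded number of units. No other signature does so, with any activation functions, and the exponent $d(A)$ measures the defect exactly.

Two questions are not settled here. The proof of Theorem 3.5 gives no rate at which $N$ must grow with $R$. For varying matrices, Theorem 4.4 treats individual networks, and we have not proved a version that is uniform in the parameters.

## Appendix A. The Artin–Rees lemma

The following is the classical Artin–Rees argument for an ideal generated by central elements; see [10, §4.2]. We use the notation of Section 3, and the fact that a polynomial ring in finitely many variables over the Weyl algebra is left Noetherian [10, Ch. 1].

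**Lemma A.1.** *For $Y_1,\dots,Y_N\in\mathcal W$ there is an integer $c\geq1$ such that*
$$\bigcap_j\big(\mathcal WY_j+\mathfrak m^c\big)\subset\Big(\bigcap_j\mathcal WY_j\Big)+\mathfrak m.$$

*Proof.* Let $\mathcal N=\bigoplus_j\mathcal W/\mathcal WY_j$, let $\mathbf 1=(1,\dots,1)\in\mathcal N$, and let $\mathcal M=\mathcal W\mathbf 1$. Regard $\bigoplus_{k\ge0}\mathfrak m^k\mathcal N$ as a graded module over $\mathcal W[T_1,\dots,T_s]$, where $T_i$ multiplies by $\epsilon_i$ and raises the degree by one. It is generated by $N$ elements of degree zero, and hence is Noetherian.

Its graded submodule $\bigoplus_k(\mathcal M\cap\mathfrak m^k\mathcal N)$ is therefore generated in degrees less than some $c$. It follows that
$$\mathcal M\cap\mathfrak m^c\mathcal N\subset\mathfrak m\mathcal M=\mathfrak m\mathbf 1.$$
If $L$ lies in every $\mathcal WY_j+\mathfrak m^c$, then $L\mathbf 1\in\mathcal M\cap\mathfrak m^c\mathcal N$. So $L\mathbf 1=L''\mathbf 1$ for some $L''\in\mathfrak m$, and $L-L''\in\bigcap_j\mathcal WY_j$. $\square$
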